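\documentclass[letterpaper,12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Ep}{\mathcal{E}_{p}}
\newcommand{\Et}{\mathcal{E}_{\theta}}
\newcommand{\EP}{\mathcal{E}(\widehat P)}
\newcommand{\ET}{\mathcal{E}(\widehat\Theta)}
\newcommand{\lbar}{\bar\lambda}
\newcommand{\sbar}{\bar\sigma}
\newcommand{\ATE}{\mathrm{ATE}}
\newcommand{\DR}{\widehat{\mathrm{ATE}}{}^{\mathrm{DR}}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\defn}{\triangleq}

\title{\bf One Inequality for Doubly Robust Inference\\
in Causal Latent Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

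\begin{document}
\maketitle

\begin{abstract}
\noindent
This article gives a short proof of the two main theorems of Abadie, Agarwal,
Dwivedi, and Shah (2024): the finite-sample error bound and the central limit
theorem for their doubly-robust estimator. Both come from one inequality in which
a vector of reference weights is left free. Zero weights give the first theorem.
The true inverse propensities reduce the second to Lyapunov's theorem. The proof
needs no additional assumptions, and it yields a smaller error bound, with explicit
constants and a purely subGaussian tail.
\end{abstract}

\section{Introduction}

This article simplifies the theory of doubly-robust estimation in causal latent
factor models. In these models, an analyst records many treatments and outcomes for
each of many units but never sees the confounders. \citet{aads} show that average
treatment effects can nonetheless be estimated at a parametric rate. Their analysis
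rests on a finite-sample error bound (their Theorem~1) and a Gaussian limit (their
Theorem~2). We prove both by a single argument.

Their running example is a retailer whose discounts are related to unrecorded
customer tastes. The same tastes show up in many product categories, so matrix
completion can approximate both a customer's mean purchases and her chance of being
offered a discount. The estimator plugs these approximations into the augmented
inverse probability weighting formula of \citet{rrz}. The theorems take the
approximation errors as given, whatever the algorithm, and show that the resulting
bias is controlled by their product.

Two lines of argument lead to results of this kind. The first compares the
estimator with an oracle and bounds the difference through conditional variances
and Chebyshev's inequality \citep{dml,kennedy,wager}. It gives Gaussian limits.
However, its finite-sample form at confidence level $1-\delta$ grows as a power of
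$1/\delta$ \citep{cns}, whereas Theorem~1 requires logarithmic growth. The second
uses exponential inequalities, as in \citet{wangshah} for sparse logistic
propensities and \citet{sandoval} for randomized experiments. The only earlier
proof of Theorem~1 that we know, that of \citet{aads}, is of this kind. It expands
the error in each treatment arm into four terms. One of them is a product of two
noise variables, which calls for subExponential norms and Bernstein's inequality.
Their proof of Theorem~2 then needs a second four-term expansion, three conditional
moment bounds, a lemma that removes the conditioning, and a variance and covariance
calculation.

In this article, two observations replace most of that work. First, outcome noise
enters the estimator multiplied by a treatment indicator, which cannot make it
larger. Left unexpanded, this product is subGaussian, so no subExponential variable
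arises. The two arms also have disjoint supports, so there is no covariance to
compute. Second, the two theorems concern the same weighted sum of this noise, with
the weights measured from two different origins. If the origin is left free, the
finite-sample bound and the negligibility of the remainder in the central limit
theorem become one inequality (Proposition~\ref{prop:main}), and no conditional
moment needs to be computed. That inequality follows from one identity, the
Cauchy-Schwarz inequality, and Hoeffding's inequality, whose proof we include. The
only limit theorem we quote is Lyapunov's, which the original proof also uses.

These ingredients are classical, and our contribution is the reduction to one
inequality. Besides \citet{aads}, the closest argument is the three-term oracle
comparison in \citet[Chapter~3]{wager}. It also keeps the indicator and the noise
together, and it can be adapted to prove Theorem~2. It does not give Theorem~1: it
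uses second moments only, and expanding around the true inverse propensities costs
an extra inverse power of the overlap constant. From \citet{aads} we retain the
estimated propensities in the denominators, the Cauchy-Schwarz bound on the bias,
and the use of concentration within each fold.
\medskip

\noindent{\bf Terminology and notation.}
Let $[N]\defn\{1,\dots,N\}$ and $\ell_\delta\defn\log(2/\delta)$, so that
$\ell_1=\log 2$. Products and quotients of vectors are taken entry by entry. We
write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm,
and $u_{\cR}$ for the restriction of $u\in\Reals^N$ to $\cR\subseteq[N]$. The
subGaussian norm is
$\|x\|_{\psi_2}\defn\inf\{t>0:\E[\exp(x^2/t^2)]\le 2\}$.
The symbols $\indep$, $O_p$, and $o_p$ have their usual meanings.

\section{Setup}

The model is that of \citet{aads}, with $N$ units and $M$ measurements. Both
theorems concern one measurement $j\in[M]$ at a time, so we fix $j$ and drop it
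from the notation. Unit $i$ has potential outcomes and a binary treatment given by
\[
y_i^{(a)}=\theta_i^{(a)}+\varepsilon_i^{(a)}\quad\text{for }a\in\{0,1\},
\qquad\text{and}\qquad a_i=p_i+\eta_i\in\{0,1\}.
\]
The vectors $\theta^{(0)},\theta^{(1)},p\in\Reals^N$ are unknown and non-random,
and may be related in any way. The vectors
$\varepsilon^{(0)},\varepsilon^{(1)},\eta$ are mean-zero noise. The analyst sees
$a_i$ and $y_i\defn y_i^{(a_i)}$. The estimand is
\[
\ATE\defn\mu^{(1)}-\mu^{(0)},\qquad\text{where}\qquad
\mu^{(a)}\defn\frac1N\sum_{i\in[N]}\theta_i^{(a)}.
\]

\section{Estimation}

Let $\widehat\theta^{(0)},\widehat\theta^{(1)},\widehat p$ be estimates of
$\theta^{(0)},\theta^{(1)},p$, such as the $j$-th columns of three completed
matrices. To treat the two arms alike, let $d_i^{(a)}$ be the indicator of
$a_i=a$, and put
\[
q^{(1)}\defn p,\qquad q^{(0)}\defn 1-p,\qquad
\widehat q^{(1)}\defn\widehat p,\qquad \widehat q^{(0)}\defn 1-\widehat p.
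\]
The doubly-robust (DR) estimator is
\begin{equation}\label{eq:dr}
\DR\defn\widehat\mu^{(1)}-\widehat\mu^{(0)},\qquad\text{where}\qquad
\widehat\mu^{(a)}\defn\frac1N\sum_{i\in[N]}
\bigg(\widehat\theta_i^{(a)}
+\frac{d_i^{(a)}\big(y_i-\widehat\theta_i^{(a)}\big)}{\widehat q_i^{(a)}}\bigg).
\end{equation}
We call $\xi^{(a)}\defn d^{(a)}\varepsilon^{(a)}$ the \emph{realized noise} in
arm $a$.

\section{Main Results}

Section~\ref{sec:assumptions} lists the assumptions. Section~\ref{sec:finite}
states the finite-sample bound and the inequality behind it, and
Section~\ref{sec:asymptotic} states the Gaussian limit. Assumptions and theorems
carry the same numbers as in \citet{aads}.

\subsection{Assumptions}\label{sec:assumptions}

\noindent{\bf Conditions on the data.}
The first two assumptions concern overlap and noise.

\begin{assumption}[Overlap]\label{as:pos}
There is a constant $\lambda\in(0,1/2]$ with $p_i\in[\lambda,1-\lambda]$ for all
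$i\in[N]$.
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
The triples $(\varepsilon_i^{(0)},\varepsilon_i^{(1)},\eta_i)$, $i\in[N]$, are
independent and have mean zero. Within each triple,
$(\varepsilon_i^{(0)},\varepsilon_i^{(1)})\indep\eta_i$. There is a constant
$\sbar$ with $\|\varepsilon_i^{(a)}\|_{\psi_2}\le\sbar$ for all $i$ and $a$.
\end{assumption}

\noindent{\bf Conditions on the estimates.}
The other two reflect truncation and cross-fitting.

\begin{assumption}[Estimated overlap]\label{as:poshat}
There is a constant $\lbar\in(0,\lambda]$ with
$\widehat p_i\in[\lbar,1-\lbar]$ for all $i\in[N]$.
\end{assumption}

\begin{assumption}[Cross-fitting]\label{as:cross}
For some fixed partition $(\cR_0,\cR_1)$ of $[N]$ and all $a,s\in\{0,1\}$,
\begin{align}
\big(\widehat p_{\cR_s},\widehat\theta^{(a)}_{\cR_s}\big)&\indep\eta_{\cR_s},
\label{eq:ind1}\\
\widehat p_{\cR_s}&\indep\big(\eta_{\cR_s},\varepsilon^{(a)}_{\cR_s}\big).
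\label{eq:ind2}
\end{align}
\end{assumption}

Assumption~\ref{as:cross} is weaker than independence between the estimates and the
whole held-out fold. For instance, $\widehat\theta^{(a)}_{\cR_s}$ may depend on
$\varepsilon^{(a)}_{\cR_s}$. In asymptotic statements, $\lambda$, $\lbar$, and
$\sbar$ stay fixed, and everything else may vary with $N$.
\medskip

\noindent{\bf Error rates.}
We measure the accuracy of the estimates by
\[
\Ep\defn\frac{\|\widehat p-p\|}{\sqrt N}\qquad\text{and}\qquad
\Et\defn\sum_{a\in\{0,1\}}\frac{\|\widehat\theta^{(a)}-\theta^{(a)}\|}{\sqrt N}.
\]
The errors $\EP$ and $\ET$ of \citet{aads} replace each norm by its maximum over
the $M$ measurements. Hence $\Ep\le\EP$ and $\Et\le\ET$, and every result below
remains true with their errors in place of ours.

\subsection{Non-asymptotic guarantees}\label{sec:finite}

The first theorem bounds the error of the estimator at every sample size.

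\begin{theorem}[\textbf{Finite-sample bound for DR}]\label{thm:finite}
Under Assumptions~\ref{as:pos} to~\ref{as:cross}, for each $\delta\in(0,1)$, with
probability at least $1-\delta$,
\begin{equation}\label{eq:finite}
\big|\DR-\ATE\big|\le\frac1{\lbar}\bigg[\Et\Ep
+\Big(\frac{\Et}{\sqrt{\ell_1}}+2\sbar\Big)
\sqrt{\frac{8\ell_{\delta/8}}{N}}\,\bigg].
\end{equation}
\end{theorem}

For comparison, the bound in Theorem~1 of \citet{aads} is
\[
\frac2{\lbar}\bigg[\ET\EP+\bigg(\frac{\sqrt{c\ell_{\delta/12}}}{\sqrt{\ell_1}}\ET
+2\sbar\sqrt{c\ell_{\delta/12}}
+\frac{2\sbar\,m(c\ell_{\delta/12})}{\sqrt{\ell_1}}\bigg)\frac1{\sqrt N}\bigg],
\]
where $m(x)=\max\{x,\sqrt x\}$ and $c$ is an unspecified universal constant.
Because $\sqrt{8\ell_{\delta/8}}\le2\sqrt{2\ell_{\delta/12}}$,
Eq.~\eqref{eq:finite} implies their bound with $c=2$. It also halves the product
term and removes the last term, the only one that is linear in $\log(1/\delta)$.

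Theorem~\ref{thm:finite} is the case $w^{(0)}=w^{(1)}=0$ of the next result. Both
are proven in Appendix~\ref{app:finite}.

\begin{proposition}[\textbf{Comparison with reference weights}]\label{prop:main}
Let Assumptions~\ref{as:pos} to~\ref{as:cross} hold, and let
$w^{(0)},w^{(1)}\in\Reals^N$ be non-random. For each $\delta\in(0,1)$, with
probability at least $1-\delta$,
\begin{multline}\label{eq:main}
\bigg|\DR-\ATE-\frac{\ip{w^{(1)}}{\xi^{(1)}}-\ip{w^{(0)}}{\xi^{(0)}}}{N}\bigg|\\
\le\frac{\Et\Ep}{\lbar}+\bigg(\frac{\Et}{\lbar\sqrt{\ell_1}}
+\sbar\sum_{a\in\{0,1\}}\frac{\|1/\widehat q^{(a)}-w^{(a)}\|}{\sqrt N}\bigg)
\sqrt{\frac{8\ell_{\delta/8}}{N}}.
\end{multline}
\end{proposition}

\subsection{Asymptotic guarantees}\label{sec:asymptotic}

The second theorem, proven in Appendix~\ref{app:clt}, comes from the choice
$w^{(a)}=1/q^{(a)}$.

\begin{theorem}[\textbf{Gaussian limit for DR}]\label{thm:clt}
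Let Assumptions~\ref{as:pos} to~\ref{as:cross} hold, and define
\[
V_N\defn\frac1N\sum_{i\in[N]}\bigg(\frac{\mathrm{Var}(\varepsilon_i^{(1)})}{p_i}
+\frac{\mathrm{Var}(\varepsilon_i^{(0)})}{1-p_i}\bigg).
\]
Assume that, as $N\to\infty$,
\begin{itemize}
\item[(C1)] $\Ep=o_p(1)$ and $\Et=o_p(1)$;
\item[(C2)] $\Et\Ep=o_p(N^{-1/2})$;
\item[(C3)] $\liminf V_N>0$.
\end{itemize}
Then $\sqrt{N/V_N}\,\big(\DR-\ATE\big)\stackrel{d}{\longrightarrow}\mathcal N(0,1)$.
\end{theorem}

This is Theorem~2 of \citet{aads}, who write $\sbar_j^2$ for $V_N$, except that
(C1) and (C2) are needed only for the measurement of interest.
\medskip

\noindent{\bf Both probabilistic tools are implicit in the theorems.}
Take $p=\widehat p=1/2$, $\sbar=0$, $\widehat\theta^{(0)}=\theta^{(0)}$, and
$\widehat\theta^{(1)}=\theta^{(1)}+u$ with $u$ fixed. The error of the estimator is
then $N^{-1}\sum_iu_i(1-2a_i)$, and Theorem~\ref{thm:finite} becomes Hoeffding's
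inequality for random signs, up to constants. With exact estimates,
Theorem~\ref{thm:clt} is a central limit theorem for independent summands. Any
proof of the two theorems therefore establishes a form of each tool that we use.
\medskip

Confidence intervals require an estimate of $V_N$. The same notation gives a short
proof, in Appendix~\ref{app:var}, that the estimate of \citet{aads} is consistent.

\begin{proposition}[\textbf{Variance estimation}]\label{prop:var}
Under Assumptions~\ref{as:pos} to~\ref{as:poshat} and (C1),
\[
\widehat V_N\defn\frac1N\sum_{a\in\{0,1\}}
\big\|d^{(a)}\big(y-\widehat\theta^{(a)}\big)/\widehat q^{(a)}\big\|^2
=V_N+o_p(1).
\]
\end{proposition}

Their Proposition~2 reaches this conclusion through subWeibull bounds, under a
strengthening of Assumption~\ref{as:cross}. Here the estimates may depend on the
noise arbitrarily. Thus, the hypotheses of Theorem~\ref{thm:clt} already justify
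the usual Gaussian confidence intervals.

\section{Conclusion}

This article derives the finite-sample and asymptotic guarantees of \citet{aads}
from one comparison between the error of their estimator and a weighted sum of the
realized noise. The two guarantees correspond to two choices of weights. Along the
way, the error bound loses its subExponential term, and variance estimation loses
an independence assumption.

\appendix
\section*{Appendices}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section{Supporting Concentration Result}

If $\|x\|_{\psi_2}\le1$, then $\E[\exp(x^2)]\le2$ by monotone convergence, so
$\sum_{k\ge1}\E[x^{2k}]/k!\le1$. After rescaling,
\begin{equation}\label{eq:moments}
\E[x^{2k}]\le k!\,\|x\|_{\psi_2}^{2k}\qquad\text{for every integer }k\ge1.
\end{equation}
The following lemma is the subGaussian form of Hoeffding's inequality
\citep[see][Theorem~2.6.3]{vershynin}, applied once in each fold. We give the
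standard series argument in order to fix the constants.

\begin{lemma}[Hoeffding's inequality with cross-fitted weights]\label{lem:hoeffding}
Let $x\in\Reals^N$ have independent, mean-zero entries with
$\|x_i\|_{\psi_2}\le K$. Let $b\in\Reals^N$ be random, with
$b_{\cR_s}\indep x_{\cR_s}$ for $s\in\{0,1\}$. For each $\ell>0$, with probability
at least $1-4e^{-\ell}$,
\[
|\ip{b}{x}|\le K\sqrt{8\ell}\,\|b\|.
\]
\end{lemma}

\begin{proof}
The case $K=0$ is trivial, so rescale to $K=1$. For every $t\in\Reals$,
\[
\E[e^{tx_i}]\stackrel{(a)}{\le}\E[e^{tx_i}+e^{-tx_i}]-1
=1+\sum_{k\ge1}\frac{2t^{2k}\,\E[x_i^{2k}]}{(2k)!}
\stackrel{(b)}{\le}e^{t^2},
\]
where $(a)$ uses $\E[e^{-tx_i}]\ge\E[1-tx_i]=1$, and $(b)$ uses
Eq.~\eqref{eq:moments} and $2(k!)^2\le(2k)!$. By independence,
$\E[\exp(t\ip{u}{x_{\cR_s}})]\le e^{t^2}$ for every fixed unit vector $u$. Markov's
inequality with $t=\pm\sqrt\ell$ gives
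\[
\Prob\big(|\ip{u}{x_{\cR_s}}|>2\sqrt\ell\,\|u\|\big)\le2e^{-\ell}.
\]
This extends to every fixed $u$ by homogeneity, and then to $u=b_{\cR_s}$ by
independence. Add the bounds for the two folds, and use
$\|b_{\cR_0}\|+\|b_{\cR_1}\|\le\sqrt2\,\|b\|$.
\end{proof}

\section{Proofs of Proposition~\ref{prop:main} and Theorem~\ref{thm:finite}:
Finite-Sample Bound for DR}\label{app:finite}

Fix an arm $a$, omit its superscript, and let
$h\defn(\widehat\theta-\theta)/\widehat q$. Because $dy=d\theta+\xi$,
\[
\widehat\theta+d(y-\widehat\theta)/\widehat q-\theta
=h(\widehat q-d)+\xi/\widehat q.
\]
Summing the entries and using Eq.~\eqref{eq:dr}, we obtain
\begin{equation}\label{eq:identity}
N(\widehat\mu-\mu)-\ip{w}{\xi}
=\ip{h}{\widehat q-q}+\ip{h}{q-d}+\ip{1/\widehat q-w}{\xi}.
\end{equation}
By the Cauchy-Schwarz inequality, the first term on the right is at most
$\|h\|\sqrt N\Ep$ in absolute value. Lemma~\ref{lem:hoeffding} applies to the other
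two:
\begin{itemize}
\item The entries of $q-d=\pm\eta$ are independent, mean zero, and bounded by one
in absolute value, so $K=1/\sqrt{\ell_1}$ is admissible. Eq.~\eqref{eq:ind1} gives
$h_{\cR_s}\indep(q-d)_{\cR_s}$.
\item The entries of $\xi$ are independent. They have mean zero because
$d_i\indep\varepsilon_i$, and $K=\sbar$ is admissible because
$|\xi_i|\le|\varepsilon_i|$. Eq.~\eqref{eq:ind2} gives
$(1/\widehat q-w)_{\cR_s}\indep\xi_{\cR_s}$.
\end{itemize}
Take $\ell=\ell_{\delta/8}$. With probability at least $1-8e^{-\ell}=1-\delta/2$,
\[
\big|N(\widehat\mu-\mu)-\ip{w}{\xi}\big|\le\|h\|\sqrt N\Ep
+\sqrt{8\ell}\,\Big(\frac{\|h\|}{\sqrt{\ell_1}}+\sbar\,\|1/\widehat q-w\|\Big).
\]
Add these bounds for the two arms and divide by $N$. Assumption~\ref{as:poshat}
gives $\|h^{(0)}\|+\|h^{(1)}\|\le\sqrt N\Et/\lbar$, and
Proposition~\ref{prop:main} follows. For Theorem~\ref{thm:finite}, set
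$w^{(0)}=w^{(1)}=0$ and use $\|1/\widehat q^{(a)}\|\le\sqrt N/\lbar$. \qed

\section{Proof of Theorem~\ref{thm:clt}: Gaussian Limit for DR}\label{app:clt}

Define
\[
Z\defn\frac{\xi^{(1)}}{q^{(1)}}-\frac{\xi^{(0)}}{q^{(0)}}
\qquad\text{and}\qquad
R_N\defn\sqrt N\big(\DR-\ATE\big)-\frac1{\sqrt N}\sum_{i\in[N]}Z_i.
\]
Assumptions~\ref{as:pos} and~\ref{as:poshat} give
\begin{equation}\label{eq:weights}
\|1/\widehat q^{(a)}-1/q^{(a)}\|\le\sqrt N\Ep/(\lambda\lbar).
\end{equation}
Hence, for $w^{(a)}=1/q^{(a)}$ and any fixed $\delta$, the right side of
Eq.~\eqref{eq:main} is $o_p(N^{-1/2})$ by (C1) and (C2).
Proposition~\ref{prop:main} then shows that $\limsup_N\Prob(|R_N|>t)\le\delta$ for
all $t>0$ and $\delta\in(0,1)$. That is, $R_N=o_p(1)$.

The $Z_i$ are independent and have mean zero. At most one of $\xi_i^{(0)}$ and
$\xi_i^{(1)}$ is nonzero, and
$\E[(\xi_i^{(a)})^2]=q_i^{(a)}\mathrm{Var}(\varepsilon_i^{(a)})$. Together with
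Eq.~\eqref{eq:moments}, this gives
\begin{equation}\label{eq:Z}
\sum_{i\in[N]}\E[Z_i^2]=NV_N\qquad\text{and}\qquad
\E[Z_i^4]\le4\sbar^4/\lambda^4.
\end{equation}
Lyapunov's theorem for triangular arrays \citep[Theorem~27.3]{billingsley} states
that a sum of independent mean-zero variables $Z_i$, divided by its standard
deviation, converges in distribution to $\mathcal N(0,1)$ if
$\sum_i\E[Z_i^4]/(\sum_i\E[Z_i^2])^2\to0$. By Eq.~\eqref{eq:Z} and (C3), this ratio
is $O(1/N)$. Therefore,
\[
\sqrt{N/V_N}\,\big(\DR-\ATE\big)
=\frac{\sum_iZ_i}{\sqrt{NV_N}}+\frac{R_N}{\sqrt{V_N}}
\stackrel{d}{\longrightarrow}\mathcal N(0,1),
\]
because the last summand is $o_p(1)$ by (C3). \qed

\section{Proof of Proposition~\ref{prop:var}: Variance Estimation}\label{app:var}

Neither theorem depends on this appendix. Let
\[
\widehat Z\defn\frac{d^{(1)}(y-\widehat\theta^{(1)})}{\widehat q^{(1)}}
-\frac{d^{(0)}(y-\widehat\theta^{(0)})}{\widehat q^{(0)}},
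\]
so that $\widehat V_N=\|\widehat Z\|^2/N$. With arm superscripts omitted, each arm
contributes $\pm(v\xi-dh)$ to $\widehat Z-Z$, where $v\defn1/\widehat q-1/q$. By
(C1), $\|dh\|^2\le N\Et^2/\lbar^2=o_p(N)$. Moreover,
\[
\|v\xi\|^2\stackrel{(a)}{\le}
\frac{\|v\|}{\lbar}\Big(\sum_{i\in[N]}\xi_i^4\Big)^{1/2}
\stackrel{(b)}{=}o_p(\sqrt N)\,O_p(\sqrt N),
\]
where $(a)$ uses $|v_i|\le1/\lbar$ and the Cauchy-Schwarz inequality, and $(b)$
uses Eq.~\eqref{eq:weights} with (C1), and Eq.~\eqref{eq:moments} with Markov's
inequality. Thus $\|\widehat Z-Z\|=o_p(\sqrt N)$. By Eq.~\eqref{eq:Z},
$\|Z\|^2/N$ has mean $V_N\le2\sbar^2/\lambda$ and variance $O(1/N)$. It follows
that $\|Z\|^2/N=V_N+o_p(1)=O_p(1)$, and
\[
\widehat V_N=\big(\|Z\|/\sqrt N+o_p(1)\big)^2=V_N+o_p(1).
\]
None of these steps uses Assumption~\ref{as:cross}. \qed

\end{document}
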